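# Optimal Number of Nyström Centers for Kernel Ridge Regression under General Spectra and in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the cost of kernel methods on large samples, we study how many Nyström centers are needed to match the risk of kernel ridge regression (KRR). The standard guarantees require at least the effective dimension $\mathcal N_1(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$, and El Alaoui and Mahoney (2015) asked whether this number can be reduced or is a lower bound. We show that it can be reduced, and that the right quantity is $\mathcal N_2(\lambda)=\sum_i\lambda_i^2/(\lambda_i+\lambda)^2$. In fixed design, $O(\mathcal N_2(\lambda))$ centers suffice for every kernel matrix, and for every non-degenerate spectrum some matrix requires $\Omega(\mathcal N_2(\lambda))$. The effective dimension can remain necessary if the penalty of KRR is kept unchanged. In random design, under a bounded leverage condition, $O(\mathcal N_2\ln\mathcal N_2)$ uniformly sampled centers suffice for every square-integrable target. For inner product kernels on $\mathbb S^d$ with $n\asymp d^\gamma$, we determine the optimal number of centers up to logarithmic factors, for all $\gamma>0$ and all source conditions $s>0$. It is polynomially smaller than the effective dimension except at isolated values of $\gamma$.

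## 1 Introduction

Kernel ridge regression is one of the best understood nonparametric methods, but its estimator is a combination of $n$ kernel sections $k(x_i,\cdot)$, which makes it expensive to compute, store and evaluate. The Nyström method (Smola and Schölkopf, 2000; Williams and Seeger, 2001) keeps only $m$ of them, or equivalently $m$ columns of the kernel matrix. The corresponding inputs are called *centers*. The basic statistical question is how small $m$ can be without a loss in risk.

The existing answers are stated in terms of the *effective dimension* $\mathcal N_1(\lambda)$. Bach (2013) analyzed uniform sampling through an upper bound on $\mathcal N_1(\lambda)$ and left necessary conditions open. El Alaoui and Mahoney (2015) proved that $O(\mathcal N_1(\epsilon\lambda)\ln n)$ columns, drawn by ridge leverage scores, inflate the risk by at most $(1+2\epsilon)^2$. They concluded by asking

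> "whether it is possible to further reduce the sampling complexity, or is the effective dimensionality also a lower bound".

Under polynomial eigenvalue decay, $\mathcal N_1(\lambda)$ and $\mathcal N_2(\lambda)$ have the same order, so the classical examples give no reason to look beyond $\mathcal N_1$. Large dimensions do give one. Zhang, Li, Lu and Lin (2024) showed that for inner product kernels on $\mathbb S^d$ the two quantities differ by a power of $d$. They also showed that the exact order of the error of KRR is $\mathcal M_2(\lambda)+\sigma^2\mathcal N_2(\lambda)/n$, where $\mathcal M_2$ is the squared bias. In their theorem, $\mathcal N_1$ appears only in the side conditions. This suggests that it should not govern the number of centers either.

We confirm this by reading their two quantities differently. Let $L$ be the integral operator of the kernel. As an element of the RKHS, a random section $k(x,\cdot)$ has a second moment operator with eigenvalues $\lambda_i$, and this leads to $\mathcal N_1$. But the risk is measured in $L_2(\mu)$, where the second moment operator is $L^2$. Since

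$$\tfrac12(u+\lambda)^2\le u^2+\lambda^2\le(u+\lambda)^2,\qquad u\ge0,\tag{1}$$

the quantities $\mathcal N_2(\lambda)$ and $\mathcal M_2(\lambda)$ are, within a factor 2, the effective dimension and the regularized approximation error of $L^2$ at level $\lambda^2$. One therefore expects $\mathcal N_2(\lambda)$ centers to give error $\mathcal M_2(\lambda)$. Our contributions make this precise in both directions.

- We answer the question in its original fixed design setting. The factor $(1+2\epsilon)^2$ is achieved by $O(\mathcal N_2(\epsilon\lambda))$ columns for every kernel matrix (Theorem 1). For any fixed factor, the order $\mathcal N_2(\lambda)$ is optimal for every non-degenerate spectrum (Theorem 2 and Corollary 3). We also show that the classical estimator with unchanged $\lambda$ may need $\Omega(\mathcal N_1)=\Omega(\sqrt n)$ columns when $\mathcal N_2\le2$.

- In random design, we give an estimator with uniformly sampled centers that attains the error $\mathcal M_2+\sigma^2\mathcal N_2/n$ up to a constant, with no condition on $\mathcal N_1$ (Theorem 4). Under a tail condition we prove a converse for each individual target and every rule for selecting centers from the data (Theorem 6).

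- For inner product kernels in large dimensions, we find the exact exponent of the number of centers needed to attain the best rate of KRR (Theorem 7).

### 1.1 Related work

Rudi et al. (2015) extended the effective dimension bounds to random design, and Musco and Musco (2017) gave a fast leverage score sampler for arbitrary matrices. On the negative side, Cesa-Bianchi et al. (2015) proved lower bounds for approximating the training objective. Fernández et al. (2019) proved that $\Omega(n\mathcal N_1(\lambda)/\epsilon)$ kernel entries are needed in the worst case to approximate the coefficient vector of KRR. This answers a variant of the question above in favor of $\mathcal N_1$. It does not conflict with our results, since their matrices have $\mathcal N_1(\epsilon\lambda)\asymp\mathcal N_2(\epsilon\lambda)$.

The closest precedent we know for squaring the operator is the work of Musco and Woodruff (2017) and Bakshi et al. (2020). They minimize $|Kw-y|^2+\lambda^2|w|^2$ for positive semi-definite $K$ at a cost governed by $\operatorname{tr}K^2(K^2+\lambda^2)^{-1}$. Their guarantees concern that objective, rather than the risk of KRR or the number of centers. The estimator in Theorem 4 penalizes the Euclidean norm of the coefficients, as in Chen et al. (2016) and Ma et al. (2019). It can be viewed as a random feature method (Bach, 2017; Rudi and Rosasco, 2017). To our knowledge, the characterization of the number of centers by $\mathcal N_2$ is new.

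Once the operator is squared, Theorem 1 follows quickly from known tools. These are determinantal sampling (Dereziński et al., 2020; Mutný et al., 2020), sparsification (Batson et al., 2012; Cohen et al., 2016), and the modified Nyström matrix (Wang and Zhang, 2013). Theorem 2 uses the Schur product technique for quadrature lower bounds (Vybíral, 2020; Hinrichs et al., 2022; Krieg and Vybíral, 2023). Lemma 10 adapts restricted isometry arguments for independent columns (Adamczak et al., 2011; Guédon et al., 2017).

## 2 Preliminaries

We observe $y_i=f^*(x_i)+\varepsilon_i$, $i=1,\dots,n$. Given the inputs, the noise variables are independent, with mean zero and variance $\sigma^2>0$. In *random design*, the pairs $(x_i,y_i)$ are i.i.d. and $\mu$ is the law of $x_i$. In *fixed design*, the inputs are deterministic and $\mu$ is their empirical measure. In both cases $f^*\in L_2(\mu)$, and the risk of an estimator is $\mathbb E\|\hat f-f^*\|^2$, with the norm of $L_2(\mu)$.

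**Assumption 1.** The kernel $k$ is measurable and positive semi-definite, its RKHS is separable, and $\int k(x,x)\,d\mu(x)<\infty$.

Write $k_x=k(x,\cdot)$ and $V_S=\operatorname{span}\{k_{x_j}:j\in S\}$ for $S\subseteq\{1,\dots,n\}$. A function *has at most $m$ centers* if it belongs to some $V_S$ with $|S|\le m$.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(\mu)$ norm and the operator norm, and $\preceq$ for the semi-definite order. The constants $C_0,C_1,C_2$ are absolute. The symbols $\asymp,\lesssim,O_{\mathbb P}$ have their usual meaning.

### 2.1 Integral operator and key quantities

Let $(Lf)(x)=\langle k_x,f\rangle$ on $L_2(\mu)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_i$. Then

$$k_x=\sum_i\lambda_ie_i(x)e_i,\qquad\int k_x\otimes k_x\,d\mu(x)=L^2.$$

For $\lambda>0$, following the notation of Zhang et al. (2024), define

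$$\mathcal N_j(\lambda)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\lambda}\Big)^j,\qquad\mathcal M_2(\lambda)=\|\lambda(L+\lambda)^{-1}f^*\|^2.$$

Our benchmark is

$$\mathcal R(\lambda)=\mathcal M_2(\lambda)+\frac{\sigma^2\mathcal N_2(\lambda)}n.$$

In fixed design, $\mathcal R(\lambda)$ is exactly the risk of KRR. In random design, it is the order of the error of KRR under the conditions of Theorem 1 of Zhang et al. (2024). Note that $\mathcal N_2\le\mathcal N_1$, and that $\mathcal N_2(\epsilon\lambda)\le\epsilon^{-2}\mathcal N_2(\lambda)$ for $\epsilon\le1$.

## 3 Main results

### 3.1 The number of centers in fixed design

Here $L$ is the matrix $K=n^{-1}(k(x_i,x_j))_{i,j}$, the KRR estimator is $K(K+\lambda)^{-1}y$, and $V_S$ is the span of the columns indexed by $S$. Let $P_S$ be the orthogonal projection onto $V_S$. The *classical Nyström estimator* is

$$K^{\rm Nys}(K^{\rm Nys}+\lambda)^{-1}y,\qquad K^{\rm Nys}=K_{\cdot S}K_{SS}^\dagger K_{S\cdot}.\tag{2}$$

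As its regularization parameter tends to zero, it becomes the least squares estimator $P_Sy$.

**Theorem 1 (Upper bounds for every matrix).** Let $K$ be any positive semi-definite matrix, let $\lambda>0$, and let $\epsilon\in(0,1]$.

(i) Draw $S$ independently of the noise, with probability proportional to $\det\big((K^2/\lambda^2)_{SS}\big)$. Then $\mathbb E|S|\le2\mathcal N_2(\lambda)$, and for every $f^*$,
$$\mathbb E\|P_Sy-f^*\|^2\le2\mathcal R(\lambda).$$

(ii) There is a set $S$ with $|S|\le C_0\mathcal N_2(\epsilon\lambda)$, computable from $K$ in polynomial time, with the following property. Put $\tilde K=P_SKP_S$ and $\hat f=\tilde K(\tilde K+\lambda)^{-1}y\in V_S$. Then for every $f^*$,
$$\mathbb E\|\hat f-f^*\|^2\le(1+2\epsilon)^2\mathcal R(\lambda).$$

(iii) Let $b\ge1$ and $\delta\in(0,1)$, and let $\pi$ be a probability vector with $\pi_j\ge[K^2(K+\epsilon\lambda)^{-2}]_{jj}/b$ for all $j$. If $S$ consists of $m\ge C_0b\ln(2b/\delta)$ independent draws from $\pi$, then the risk bound in (ii) holds with probability at least $1-\delta$ over $S$.

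The next theorem is a converse for each prescribed spectrum.

**Theorem 2 (Lower bounds for every spectrum).** Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$, and let $\lambda>0$. There exist a matrix $K$ with these eigenvalues and a target $f^*$ such that the following statements hold.

(i) If $0\le m\le\mathcal N_2(\lambda)/4$, then every $g$ with at most $m$ centers satisfies
$$\|g-f^*\|^2\ge\frac14\min\Big\{\frac{\mathcal N_2(\lambda)}{4m},\frac{\lambda_1^2}{\lambda^2}\Big\}\mathcal R(\lambda).$$

(ii) If $\lambda_1\ge\lambda$, then for every fixed $S$ with $|S|\le\lambda^2\mathcal N_1(\lambda)/(4\lambda_1^2)$, the risk of the classical estimator (2) is at least $\lambda_1^2\mathcal R(\lambda)/(8\lambda^2)$.

Part (i) applies to nonlinear estimators and to centers chosen after seeing $y$.

Given the spectrum, $\lambda$ and a factor $C>1$, let $m^*(C)$ be the least $m$ with the following property: for every $K$ with this spectrum, some estimator with at most $m$ centers has risk at most $C\mathcal R(\lambda)$ for all $f^*$.

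**Corollary 3 (Optimal number of centers).** If $\lambda_1>2\sqrt C\lambda$, then
$$\frac{\mathcal N_2(\lambda)}{16C}\le m^*(C)\le C_0\max\Big\{1,\frac4{(\sqrt C-1)^2}\Big\}\mathcal N_2(\lambda).$$

A non-degeneracy condition on $\lambda_1$ cannot be avoided. If $\lambda_1\le(\sqrt C-1)\lambda$, the zero estimator already has risk at most $C\mathcal R(\lambda)$.

*The role of the effective dimension.* Take $\lambda_1=3\sqrt C\lambda$ and $\lambda_2=\dots=\lambda_n=\lambda/\sqrt n$. Then $\mathcal N_2(\lambda)\le2$ and $\mathcal N_1(\lambda)\ge\sqrt n-1$. By Theorem 2(ii), the classical estimator with unchanged $\lambda$ needs more than $\mathcal N_1(\lambda)/(36C)$ columns to come within a factor $C$ of KRR. By Theorem 1(i), the same estimator with its penalty removed comes within a factor 2 using at most four columns on average. So the effective dimension is the price of keeping the penalty unchanged, and it is not a lower bound for the Nyström method.

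### 3.2 The number of centers in random design

Define
$$\psi_x=(L+\lambda)^{-1}k_x,\qquad\ell_\lambda(x)=\|\psi_x\|^2=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\lambda}\Big)^2e_i(x)^2.$$
The mean of $\ell_\lambda$ is $\mathcal N_2(\lambda)$.

**Assumption 2.** For some $F\ge1$, we have $\ell_\lambda(x)\le F$ for $\mu$-almost every $x$.

One can take $F\asymp\max\{1,\mathcal N_2(\lambda)\}$ for uniformly bounded eigenfunctions and for inner product kernels on the sphere. This is one half of Assumption 3 of Zhang et al. (2024).

We use the first $m$ inputs as centers and fit on the remaining observations. With $\phi(x)=m^{-1/2}(k(x_j,x))_{j\le m}$, let

$$\hat f_{\lambda,m}=\hat a^\top\phi,\qquad\hat a=\arg\min_{a\in\mathbb R^m}\ \frac1{n-m}\sum_{i>m}\big(y_i-a^\top\phi(x_i)\big)^2+\lambda^2|a|^2.\tag{3}$$

This takes at most $nm$ kernel evaluations and $O(nm^2)$ arithmetic operations.

**Theorem 4 (Upper bound for uniform sampling).** Suppose that Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and
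$$C_1F\ln(2F/\delta)\le m\le n/2.$$
There is an event $E$, determined by the inputs, with $\mathbb P(E)\ge1-\delta$, such that for every $f^*\in L_2(\mu)$,
$$\mathbb E\big[\mathbf 1_E\|\hat f_{\lambda,m}-f^*\|^2\big]\le75\,\mathcal R(\lambda).$$

The theorem needs no source condition and no bound on $\|f^*\|_\infty$. It also applies when $\mathcal N_1(\lambda)$ exceeds $n$.

**Remark 5.** If $F$ is much larger than $\mathcal N_2$, one can draw the centers from the density $w=\ell_\lambda/\mathcal N_2$ and divide the $j$-th feature by $\sqrt{w(x_j)}$. In Steps 1 and 2 of Appendix B.1, the means are unchanged and the trace bounds become $2\mathcal N_2$ and $4\mathcal N_2$. The theorem then holds with $\max\{1,\mathcal N_2\}$ in place of $F$ in the lower bound on $m$, provided that $n\ge2C_1F\ln(2F/\delta)$.

Theorem 2 chooses unfavorable eigenvectors and an unfavorable target. Under the next assumption, a lower bound holds for the given kernel and every target.

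**Assumption 3.** For $x\sim\mu$, we have $\mathbb P\big(\ell_\lambda(x)<\mathcal N_2(\lambda)/2\big)\le n^{-3}$. Moreover, for some $t>0$ and all $h\in L_2(\mu)$,
$$\mathbb P\big(|\langle\psi_x,h\rangle|>t\|h\|\big)\le(2n)^{-21}.$$

The second moment of $\langle\psi_x,h\rangle$ is at most $\|h\|^2$. Thus $t\asymp\sqrt{\ln n}$ is admissible when the eigenfunctions form a sub-Gaussian vector. On the sphere, $t$ is a power of $\ln n$.

**Theorem 6 (Lower bound for every target).** Suppose that Assumptions 1 and 3 hold, that $n\ge4$ and $m\ge1$, and that
$$512\,t^2m\ln^2(em)\le\mathcal N_2(\lambda).$$
Fix any $f^*\in L_2(\mu)$. With probability at least $1-3n^{-2}$, every $g$ with at most $m$ centers satisfies
$$\|g-f^*\|^2\ge\Big(1-\frac{4t^2m}{\mathcal N_2(\lambda)}\Big)\mathcal M_2(\lambda)\ge0.99\,\mathcal M_2(\lambda).$$

When $F\asymp\mathcal N_2$ and $t$ is polylogarithmic, Theorems 4 and 6 give the variance–bias curve $\lambda\mapsto(\mathcal N_2(\lambda),\mathcal M_2(\lambda))$ a second meaning. Up to logarithms in the first coordinate and constants in the second, it is the curve of best approximation error against the number of centers.

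### 3.3 Applications to inner product kernel on the sphere

Let $\mu$ be uniform on $\mathbb S^d$, and let $n\asymp d^\gamma$ for a fixed $\gamma>0$. Denote by $\Pi_j$ the projection onto spherical harmonics of degree $j$, and by $\mu_j$ the corresponding eigenvalue of $L$. We adopt the setting of Zhang et al. (2024).

**Assumption 4 (Kernel and source condition).** We have $k(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j$, where the $a_j$ are positive, summable and independent of $d$. For some fixed $s,R,c_0>0$,
$$\sum_j\mu_j^{-s}\|\Pi_jf^*\|^2\le R^2,\qquad\mu_j^{-s}\|\Pi_jf^*\|^2\ge c_0\quad\text{for }j\le\lfloor\gamma\rfloor+1.$$

Put $\tilde s=\min\{s,2\}$. Write $\gamma=p(1+\tilde s)+\Delta$ with an integer $p\ge0$ and $0<\Delta\le1+\tilde s$, and define

$$\xi=\min\Big\{\Delta,\frac{\Delta+1}2,\tilde s\Big\},\qquad r=p\tilde s+\xi,\qquad\theta=p+(\xi-1)_+,\qquad\lambda_*=d^{-p-\xi/2}.$$

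Theorems 2 and 3 of Zhang et al. (2024) identify $d^{-r}$ as the rate of optimally tuned KRR. Their statements have an extra logarithmic factor when $\gamma\le\min\{1,s\}$, and they exclude small $\gamma$ when $s\le1/2$. They also show that the exponent $r$ is minimax optimal for $s\le1$.

**Theorem 7 (Exact exponent of the number of centers).** Suppose that Assumption 4 holds. There are constants $c,C>0$, independent of $d$, such that the following statements hold as $d\to\infty$.

(i) With $m=\lceil Cd^\theta\ln d\rceil$, the estimator (3) satisfies $\|\hat f_{\lambda_*,m}-f^*\|^2=O_{\mathbb P}(d^{-r})$.

(ii) Let $\omega=\omega_d\in[1,d^\xi]$. With probability tending to one, every $g$ with at most $d^\theta/(\omega\ln^{2p+4}d)$ centers satisfies $\|g-f^*\|^2\ge c\,\omega\,d^{-r}$.

*Polynomial saving.* Every $\lambda$ with $\mathcal R(\lambda)\lesssim d^{-r}$ has $\mathcal N_1(\lambda)\gtrsim d^{p+\xi/2}$; see Appendix C.1. This exceeds $d^\theta$ by the factor $d^{\min\{\xi,2-\xi\}/2}$, which is a positive power of $d$ unless $s\ge2$ and $\gamma$ is a multiple of 3. The table gives some examples, with logarithms omitted.

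| $s$ | $\gamma$ | Error | Effective dimension | Optimal number of centers |
|---|---|---|---|---|
| $1/2$ | $2$ | $n^{-1/2}$ | $n^{5/8}$ | $n^{1/2}$ |
| $1$ | $1$ | $n^{-1}$ | $n^{1/2}$ | $1$ |
| $1$ | $3$ | $n^{-2/3}$ | $n^{1/2}$ | $n^{1/3}$ |
| $3/2$ | $2$ | $n^{-3/4}$ | $n^{3/8}$ | $n^{1/4}$ |

*Staircase behavior.* For $s\le1$ we have $\theta=p$, so the number of centers has the order of the dimension of the polynomials of degree $p$. For $s>1$, each step of this staircase acquires a ramp on $1<\Delta\le2\tilde s-1$, along which $\theta$ rises from $p$ to $p+\tilde s-1$.

*Optimality of uniform sampling.* Part (ii) holds simultaneously for all subsets of the inputs. Hence neither leverage score sampling nor greedy selection based on the responses can improve the exponent $\theta$.

## 4 Conclusion and discussion

We have shown that the number of Nyström centers needed to match KRR is governed by $\mathcal N_2(\lambda)$. This answers the question of El Alaoui and Mahoney (2015), with matching bounds for every non-degenerate spectrum. The improvement is invisible under polynomial eigenvalue decay, and it is polynomial for inner product kernels in large dimensions.

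Some limits of the results should be noted. Theorem 1 counts columns, and both their selection and the matrix $\tilde K$ may use all of $K$. The saving in running time comes from Theorem 4. Corollary 3 is sharp for each fixed factor $C$, but we have not determined the dependence on $C$ as $C\to1$. Theorems 6 and 7 concern centers chosen among the inputs, and they leave logarithmic gaps. Finally, we treat $\lambda$ as given. Centers placed freely in the input space, and losses other than the squared loss, are natural subjects for further work.

## Appendix

Appendix A proves the fixed design results, Appendix B the random design results, and Appendix C the result on the sphere. Appendix D states the external tools.

## A Proofs for fixed design

### A.1 Proof of Theorem 1

*Part (i).* We include the short proof of the known formula for $\mathbb EP_S$. For any matrix $A$ with column submatrices $A_S$, the principal minor expansion gives
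$$\sum_S\det(A_S^\top A_S)=\det(I+AA^\top).$$
Take $A=K/\lambda$ and $v\in\mathbb R^n$. Appending the column $v$ to $A_S$ multiplies its Gram determinant by $|(I-P_S)v|^2$. Applying the expansion to $[A,v]$ and to $A$, and subtracting, we get
$$\sum_S\det(A_S^\top A_S)|(I-P_S)v|^2=\det(I+A^2+vv^\top)-\det(I+A^2)=\det(I+A^2)\,v^\top(I+A^2)^{-1}v.$$
Hence $\mathbb E(I-P_S)=\lambda^2(K^2+\lambda^2)^{-1}$.

The sampled columns are almost surely linearly independent. Therefore, by (1),
$$\mathbb E|S|=\operatorname{tr}\mathbb EP_S\le2\mathcal N_2(\lambda),\qquad\mathbb E\|(I-P_S)f^*\|^2\le2\mathcal M_2(\lambda).$$
Given $S$, the risk of $P_Sy$ is $\|(I-P_S)f^*\|^2+\sigma^2|S|/n$. This proves (i).

*Parts (ii) and (iii).* Put $\eta=\epsilon\lambda$. We first show that the risk bound follows from

$$\|K(I-P_S)\|\le\eta.\tag{4}$$

Indeed, $K-\tilde K=(I-P_S)K+P_SK(I-P_S)$ then has norm at most $2\epsilon\lambda$. As in Musco and Musco (2017), we use the identity
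$$(\tilde K+\lambda)^{-1}f^*=\big[I+(\tilde K+\lambda)^{-1}(K-\tilde K)\big](K+\lambda)^{-1}f^*.$$
It bounds the squared bias of $\hat f$ by $(1+2\epsilon)^2\mathcal M_2(\lambda)$. By interlacing, the ordered eigenvalues of $\tilde K$ are at most those of $K$, so the variance is at most $\sigma^2\mathcal N_2(\lambda)/n$.

To obtain (4), let $A=K(K^2+\eta^2)^{-1/2}$. Then $\|A\|\le1$ and $\|A\|_F^2\le2\mathcal N_2(\eta)$. Suppose that a diagonal matrix $D$ supported on $S$ satisfies

$$\|A^\top DA-A^\top A\|\le1/4.\tag{5}$$

Then $KDK\succeq\frac34K^2-\frac14\eta^2I$. For $v\perp V_S$ we have $v^\top KDKv=0$, and so $|Kv|^2\le\eta^2|v|^2/3$. This gives (4).

For (ii), if $\mathcal N_2(\eta)<1/4$, then $\|K\|<\eta$ and $S=\emptyset$ satisfies (4). Otherwise, Lemma 11 with $b=4\mathcal N_2(\eta)$ gives (5).

For (iii), let $A_j^\top$ be the $j$-th row of $A$, and draw $j\sim\pi$. The matrix $A_jA_j^\top/\pi_j$ has mean $A^\top A$ and, by (1), trace at most $2b$. Lemma 12 gives (5) with probability at least $1-\delta$. ∎

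### A.2 Proofs of Theorem 2 and Corollary 3

Let $x_j=2\pi j/n$. We use the real Fourier basis: $e_1=1$, and
$$e_{2l}(x)=\sqrt2\cos lx,\qquad e_{2l+1}(x)=\sqrt2\sin lx\qquad(3\le2l+1\le n).$$
If $n$ is even, we add $e_n(x)=\cos(nx/2)$. Define $k(x,x')=\sum_i\lambda_ie_i(x)e_i(x')$. The matrix $K$ then has the prescribed eigenvalues. For $\alpha\in\mathbb R^n$, write $\hat\alpha_i=\sum_j\alpha_je_i(x_j)$.

**Lemma 8.** Let $w_1\ge\dots\ge w_n\ge0$ and $m\ge1$. If $\alpha$ has at most $m$ nonzero entries, then
$$\sum_{i\ge2}w_i\hat\alpha_i^2\ge\frac{\hat\alpha_1^2}{2m}\sum_{i>2m}w_i.$$

*Proof.* Let $c_l=\sum_j\alpha_j\exp(\mathrm ilx_j)$, so that $c_0=\hat\alpha_1$, and let $T_q=2\sum_{l=1}^q|c_l|^2$. The Hermitian matrix $Q=(c_{u-v})_{0\le u,v\le q}$ is a sum of at most $m$ matrices of rank one. Hence
$$(q+1)^2c_0^2=(\operatorname{tr}Q)^2\le m\|Q\|_F^2\le m(q+1)(c_0^2+T_q).$$
It follows that $T_q\ge c_0^2(q+1-m)_+/m$.

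Set $w_i=0$ for $i>n$. We have $\hat\alpha_{2l}^2+\hat\alpha_{2l+1}^2=2|c_l|^2$ when $2l+1\le n$. Summation by parts gives
$$\sum_{i\ge2}w_i\hat\alpha_i^2\ge\sum_{l\ge1}2w_{2l+1}|c_l|^2=\sum_{q\ge1}(w_{2q+1}-w_{2q+3})T_q\ge\frac{c_0^2}m\sum_{l\ge m}w_{2l+1}.$$
The claim follows because $w_{2l+1}\ge(w_{2l+1}+w_{2l+2})/2$. ∎

*Final proof of Theorem 2.* Let $f^*=ce_1$, with $c$ chosen so that $\mathcal M_2(\lambda)=\sigma^2\mathcal N_2(\lambda)/n$. Since $\mathcal M_2(\lambda)\le c^2\lambda^2/\lambda_1^2$, we have

$$c^2\ge\frac{\lambda_1^2}{2\lambda^2}\mathcal R(\lambda).\tag{6}$$

This proves both parts when there are no centers. Assume now that $m\ge1$. For $j\in\{1,2\}$, each term of $\mathcal N_j(\lambda)$ is at most $\min\{1,(\lambda_i/\lambda)^j\}$. So if $m\le\mathcal N_j(\lambda)/4$, then

$$\tau_j:=\frac1{2m}\sum_{i>2m}\lambda_i^j\ge\frac{\lambda^j(\mathcal N_j(\lambda)-2m)}{2m}\ge\frac{\lambda^j\mathcal N_j(\lambda)}{4m}.\tag{7}$$

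For (i), write $g=\sum_j\alpha_jk_{x_j}=\sum_i\lambda_i\hat\alpha_ie_i$. Lemma 8 with $w_i=\lambda_i^2$ gives
$$\|g-f^*\|^2\ge(c-\lambda_1\hat\alpha_1)^2+\tau_2\hat\alpha_1^2\ge\frac{c^2\tau_2}{\lambda_1^2+\tau_2}\ge\frac{c^2}2\min\Big\{\frac{\tau_2}{\lambda_1^2},1\Big\}.$$
Together with (6) and (7), this proves (i).

For (ii), take $m=|S|$. Then (7) gives $\tau_1\ge\lambda_1^2/\lambda$. Let $u=n^{-1/2}(1,\dots,1)^\top$. Lemma 8 with $w_i=\lambda_i$ gives
$$u^\top K^{\rm Nys}u=\sup_{\operatorname{supp}\alpha\subseteq S}\frac{(u^\top K\alpha)^2}{\alpha^\top K\alpha}=\sup_{\operatorname{supp}\alpha\subseteq S}\frac{\lambda_1^2\hat\alpha_1^2}{\sum_i\lambda_i\hat\alpha_i^2}\le\frac{\lambda_1^2}{\tau_1}\le\lambda,$$
with the convention $0/0=0$. By Jensen's inequality, the squared bias of (2) is
$$c^2\lambda^2u^\top(K^{\rm Nys}+\lambda)^{-2}u\ge\frac{c^2\lambda^2}{(u^\top K^{\rm Nys}u+\lambda)^2}\ge\frac{c^2}4.$$
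Now (6) proves (ii). ∎

*Proof of Corollary 3.* If $m<\mathcal N_2(\lambda)/(16C)$, the bound in Theorem 2(i) exceeds $C\mathcal R(\lambda)$. For the upper bound, use Theorem 1(ii) with $\epsilon=\min\{1,(\sqrt C-1)/2\}$. ∎

## B Proofs for random design

### B.1 Proof of Theorem 4

Define $U:\mathbb R^m\to L_2(\mu)$ by $Ua=a^\top\phi$, and put
$$\Sigma=U^*U,\qquad B=UU^*=\frac1m\sum_{j\le m}k_{x_j}\otimes k_{x_j},\qquad\hat\Sigma=\frac1{n-m}\sum_{i>m}\phi(x_i)\phi(x_i)^\top.$$
Write $\|g\|_n^2=(n-m)^{-1}\sum_{i>m}g(x_i)^2$.

The features can be very large near the centers, so we do not try to show that $\hat\Sigma$ is close to $\Sigma$. We prove a one-sided comparison, for which such points can be discarded.

**Lemma 9.** Under the conditions of Theorem 4, there is an event $E_1$, determined by the centers, on which

$$B+\lambda^2\succeq\tfrac34(L^2+\lambda^2).\tag{8}$$

There is also an event $E\subseteq E_1$, determined by the inputs and of probability at least $1-\delta$, on which

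$$\Sigma+\lambda^2\preceq13(\hat\Sigma+\lambda^2).\tag{9}$$

*Proof.* We apply Lemma 12 four times, each time with $b=10F$ and failure probability $\delta/4$. This is allowed for a large enough $C_1$, since $n-m\ge m$.

Let $e(x)$ be the vector of those $e_i(x)$ with $\lambda_i>\lambda$. Let $Q$ be the projection onto the orthogonal complement of these eigenfunctions. Put
$$k^\circ(x,z)=k(x,z)-\sum_{\lambda_i>\lambda}\lambda_ie_i(x)e_i(z),\qquad\phi^\circ(x)=m^{-1/2}(k^\circ(x_j,x))_{j\le m}.$$
Then $QUa=a^\top\phi^\circ$. By Assumption 2, for almost every $x$,

$$|e(x)|^2\le4F,\qquad\int k^\circ(x,z)^2\,d\mu(z)\le4\lambda^2\ell_\lambda(x)\le4\lambda^2F.\tag{10}$$

**Step 1.** For $z\sim\mu$, the operator $(L^2+\lambda^2)^{-1/2}(k_z\otimes k_z)(L^2+\lambda^2)^{-1/2}$ has trace at most $2\ell_\lambda(z)\le2F$. Its mean is $L^2(L^2+\lambda^2)^{-1}\preceq I$. Lemma 12 gives an event $E_1$ on which
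$$-\tfrac14(L^2+\lambda^2)\preceq B-L^2\preceq\tfrac14(L^2+\lambda^2).$$
This implies (8). It also implies $\|QBQ\|\le2\lambda^2$, that is,

$$\int\phi^\circ\phi^{\circ\top}d\mu\preceq2\lambda^2I.\tag{11}$$

**Step 2.** Consider
$$W(z)=\frac1{4\lambda^2F}\int k^\circ(z,x)^2e(x)e(x)^\top d\mu(x).$$
By (10), $\operatorname{tr}W(z)\le4F$. Integrating in $z$ first and using (10) again gives $\mathbb EW\preceq\int ee^\top d\mu=I$. By Lemma 12, outside an event of probability $\delta/4$,
$$\int|\phi^\circ(x)|^2e(x)e(x)^\top d\mu(x)\preceq5\lambda^2F\,I.$$
Let $G=\{x:|\phi^\circ(x)|^2\le20\lambda^2F\}$. Then $\int_{G^c}ee^\top d\mu\preceq I/4$, and so $\int_Gee^\top d\mu\succeq3I/4$.

**Step 3.** Condition on centers for which Steps 1 and 2 hold. The matrices $\mathbf 1_Gee^\top$ and $\mathbf 1_G\phi^\circ\phi^{\circ\top}/(2\lambda^2)$ have traces at most $10F$. Their means are at most $I$, the second by (11). Apply Lemma 12 to each of them at the inputs $x_i$, $i>m$. Let $E$ be the intersection of all four events.

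On $E$, every $g=Ua$ satisfies
$$\|\mathbf 1_G(I-Q)g\|_n^2\ge\tfrac12\|(I-Q)g\|^2,\qquad\|\mathbf 1_GQg\|_n^2\le\tfrac52\lambda^2|a|^2.$$
Since $(I-Q)g=g-Qg$, these inequalities give $\|(I-Q)g\|^2\le4\|g\|_n^2+10\lambda^2|a|^2$. Adding the bound $\|Qg\|^2\le2\lambda^2|a|^2$ from (11), we obtain $\Sigma\preceq4\hat\Sigma+12\lambda^2$. This implies (9). ∎

*Bias term.* Define
$$J(a)=\|f^*-Ua\|^2+\lambda^2|a|^2,\qquad\hat J(a)=\|f^*-Ua\|_n^2+\lambda^2|a|^2.$$
Let $a_*$ minimize $J$. The minimizer of $\hat J$ is $\tilde a=\mathbb E[\hat a\mid x_1,\dots,x_n]$. On $E_1$, (8) and (1) give
$$J(a_*)=\lambda^2\langle f^*,(B+\lambda^2)^{-1}f^*\rangle\le\tfrac83\mathcal M_2(\lambda).$$
Since $\hat J$ is quadratic and nonnegative,
$$(a_*-\tilde a)^\top(\hat\Sigma+\lambda^2)(a_*-\tilde a)=\hat J(a_*)-\hat J(\tilde a)\le\hat J(a_*).$$
Thus, on $E$, (9) yields $\|U\tilde a-f^*\|^2\le2J(a_*)+26\hat J(a_*)$. Given the centers, $\hat J(a_*)$ has mean $J(a_*)$. Using $\mathbf 1_E\le\mathbf 1_{E_1}$, we conclude that
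$$\mathbb E\big[\mathbf 1_E\|U\tilde a-f^*\|^2\big]\le28\cdot\tfrac83\mathcal M_2(\lambda)\le75\mathcal M_2(\lambda).$$

*Variance term.* Given the inputs, and on $E$, the covariance of $\hat a$ is
$$\frac{\sigma^2}{n-m}(\hat\Sigma+\lambda^2)^{-1}\hat\Sigma(\hat\Sigma+\lambda^2)^{-1}\preceq\frac{26\sigma^2}n(\Sigma+\lambda^2)^{-1}.$$
By (8),
$$\operatorname{tr}\Sigma(\Sigma+\lambda^2)^{-1}=\operatorname{tr}B(B+\lambda^2)^{-1}\le\tfrac43\operatorname{tr}B(L^2+\lambda^2)^{-1}.$$
The last trace has mean at most $2\mathcal N_2(\lambda)$. Hence
$$\mathbb E\big[\mathbf 1_E\|U(\hat a-\tilde a)\|^2\big]\le70\sigma^2\mathcal N_2(\lambda)/n.$$
Adding the bias and variance bounds proves the theorem. ∎

### B.2 Proof of Theorem 6

**Lemma 10.** Let $n\ge4$, and let $X_1,\dots,X_n$ be i.i.d. vectors in a separable Hilbert space. Suppose that $\|X_1\|^2\le\nu$, and that $\mathbb P(|\langle X_1,h\rangle|>t\|h\|)\le(2n)^{-21}$ for every $h$. If $256t^2m\ln^2(em)\le\nu$, then with probability at least $1-n^{-2}$,
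$$\Big|\sum_{i\ne j}\alpha_i\alpha_j\langle X_i,X_j\rangle\Big|\le\frac\nu2|\alpha|^2$$
for all $\alpha$ with at most $m$ nonzero entries.

*Proof.* Write $X(\alpha)=\sum_i\alpha_iX_i$. Let $\Lambda$ be the maximum of $\|X(\alpha)\|$ over $m$-sparse unit vectors. A *sign vector of size $u$* is an element of $\{-1,0,1\}^n$ with $u$ nonzero entries. There are at most $(2n)^u$ of them.

**Step 1.** Fix $I\subseteq\{1,\dots,n\}$, and call $I$ and $I^c$ the two sides. For a sign vector $a$ supported on one side, call an index $j$ on the other side *exceptional* if $|\langle X(a),X_j\rangle|>t\|X(a)\|$. Let $\Omega_I$ be the event that every such $a$, of any size $u\ge1$, has fewer than $u/4$ exceptional indices.

Given $X(a)$, the indices on the other side are exceptional independently. A union bound gives
$$\mathbb P(\Omega_I^c)\le\sum_{u\ge1}(2n)^u\big(n(2n)^{-21}\big)^{\lceil u/4\rceil}\le\sum_{u\ge1}(2n)^{-4u}\le n^{-4}.$$

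**Step 2.** We claim that on $\Omega_I$, sign vectors $a,b$ on opposite sides, of sizes $u\le v\le m$, satisfy

$$|\langle X(a),X(b)\rangle|\le2t\Lambda v\sqrt u.\tag{12}$$

We use induction on $u$; the case $u=0$ is trivial. The indices of $b$ that are not exceptional for $a$ contribute at most $vt\|X(a)\|\le t\Lambda v\sqrt u$. The restriction $b'$ of $b$ to the exceptional indices has size $u'<u/4$. By the induction hypothesis for the pair $(b',a)$, it contributes at most $2t\Lambda u\sqrt{u'}\le t\Lambda v\sqrt u$. This proves (12). Its right side is at most $2t\Lambda\sqrt m\sqrt{uv}$.

Now let $\alpha$ be $m$-sparse, with absolute entries $\alpha_1^*\ge\alpha_2^*\ge\cdots$. Then $\alpha=\sum_u(\alpha_u^*-\alpha_{u+1}^*)a^{(u)}$, where $a^{(u)}$ is the sign vector of its $u$ largest entries. Moreover,
$$\sum_u(\alpha_u^*-\alpha_{u+1}^*)\sqrt u\le\sum_{u\le m}\frac{\alpha_u^*}{\sqrt u}\le|\alpha|\sqrt{\ln(em)}.$$
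So on $\Omega_I$, all $m$-sparse $\alpha,\beta$ on opposite sides satisfy

$$|\langle X(\alpha),X(\beta)\rangle|\le2t\Lambda\sqrt m\ln(em)\,|\alpha||\beta|.\tag{13}$$

**Step 3.** By Markov's inequality, with probability at least $1-n^{-2}$, the event $\Omega_I$ fails for at most a fraction $n^{-2}$ of all sets $I$. Assume this holds. Let $\alpha$ be an $m$-sparse unit vector, and let $I$ be uniformly random. Then
$$\sum_{i\ne j}\alpha_i\alpha_j\langle X_i,X_j\rangle=4\,\mathbb E_I\langle X(\alpha_I),X(\alpha_{I^c})\rangle,\qquad|\alpha_I||\alpha_{I^c}|\le\tfrac12.$$
Use (13) when $\Omega_I$ holds, and the bound $\Lambda^2/2$ otherwise. The off-diagonal sum is then at most, in absolute value,
$$4t\Lambda\sqrt m\ln(em)+\frac{2\Lambda^2}{n^2}\le\frac{\Lambda\sqrt\nu}4+\frac{\Lambda^2}8\le\frac\nu8+\frac{\Lambda^2}4.$$
The diagonal sum is at most $\nu$. Thus $\Lambda^2\le9\nu/8+\Lambda^2/4$, that is, $\Lambda^2\le3\nu/2$. Substituting this back gives the bound $\nu/2$. ∎

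*Final proof of Theorem 6.* Put $\nu=\mathcal N_2(\lambda)/2$ and
$$X_i=\psi_{x_i}\min\{1,\sqrt\nu/\|\psi_{x_i}\|\},\qquad h=\lambda(L+\lambda)^{-1}f^*.$$
The $X_i$ satisfy the conditions of Lemma 10, and $\|h\|^2=\mathcal M_2(\lambda)$. With probability at least $1-3n^{-2}$, the conclusion of the lemma holds, and for all $i$ we have $\|X_i\|^2=\nu$ and $|\langle X_i,h\rangle|\le t\|h\|$. On this event, every $m$-sparse $\alpha$ satisfies
$$\|X(\alpha)\|^2\ge\frac\nu2|\alpha|^2,\qquad\langle h,X(\alpha)\rangle^2\le mt^2\|h\|^2|\alpha|^2.$$

Let $g$ have at most $m$ centers. Then $\lambda(L+\lambda)^{-1}g=X(\alpha)$ for some $m$-sparse $\alpha$. The operator $\lambda(L+\lambda)^{-1}$ is a contraction, so
$$\|f^*-g\|^2\ge\|h-X(\alpha)\|^2\ge\|h\|^2-\frac{\langle h,X(\alpha)\rangle^2}{\|X(\alpha)\|^2}\ge\Big(1-\frac{2mt^2}\nu\Big)\mathcal M_2(\lambda).$$
The fraction is omitted if $\alpha=0$. Finally, $2mt^2/\nu\le1/128$. ∎

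## C Proof for inner product kernel

### C.1 Calculation of the key quantities

Constants in this appendix may depend on everything except $d$ and $\omega$. Let $N(d,j)$ be the dimension of the spherical harmonics of degree $j$. We use the following facts from Appendix B.1 of Zhang et al. (2024). For each fixed $j$,
$$\mu_j\asymp d^{-j},\qquad N(d,j)\asymp d^j,\qquad\sup_{i\ge j}\mu_i\lesssim d^{-j}.$$
Also, $\sum_j\mu_jN(d,j)=\sum_ja_j$. The squares of an orthonormal basis of degree $j$ sum to $N(d,j)$ at every point, so $\ell_\lambda\equiv\mathcal N_2(\lambda)$.

These facts give

$$\sum_{i\ge j}\mu_i^2N(d,i)\asymp d^{-j}.\tag{14}$$

Splitting the sums after degree $p$, we obtain, uniformly for $d^{-p-1}\le\lambda\le d^{-p}$,

$$\mathcal N_1(\lambda)\asymp\lambda^{-1},\qquad\mathcal N_2(\lambda)\asymp d^p+\lambda^{-2}d^{-p-1}.\tag{15}$$

In $\mathcal M_2(\lambda)$, the degrees $j\le p$ contribute an amount of order $\lambda^2\sum_{j\le p}d^{(2-s)j}\asymp\lambda^2d^{(2-\tilde s)p}$. The other degrees contribute $O(d^{-(p+1)s})$. Since $\xi\le\tilde s$, it follows that

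$$\mathcal M_2(\sqrt\omega\,\lambda_*)\asymp\omega\,d^{-r},\qquad1\le\omega\le d^\xi.\tag{16}$$

In particular, $\mathcal N_2(\lambda_*)\asymp d^\theta$ and $\mathcal M_2(\lambda_*)\asymp d^{-r}$. As $\mathcal M_2$ is nondecreasing, (16) shows that $\mathcal R(\lambda)\lesssim d^{-r}$ forces $\lambda\lesssim\lambda_*$. Hence $\mathcal N_1(\lambda)\gtrsim d^{p+\xi/2}$, as claimed in Section 3.3.

### C.2 Proof of Theorem 7

*Part (i).* The definition of $\xi$ gives $\xi+(\xi-1)_+\le\Delta$, which is equivalent to $\theta-\gamma\le-r$. Thus $\mathcal R(\lambda_*)\asymp d^{-r}$ and $\theta<\gamma$. Apply Theorem 4 with $F=\max\{1,\mathcal N_2(\lambda_*)\}\asymp d^\theta$ and $\delta=1/d$. Its conditions on $m$ hold for large $C$ and $d$. Markov's inequality completes the proof.

*Part (ii).* Let $\lambda=\sqrt\omega\,\lambda_*$, and let $m$ be the integer part of $d^\theta/(\omega\ln^{2p+4}d)$. If $m=0$, then $g=0$, and the claim follows from $\|f^*\|^2\ge\mathcal M_2(\lambda)$ and (16). Assume that $m\ge1$.

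We verify Assumption 3. Its first condition holds because $\ell_\lambda$ is constant. For the second, let $\|h\|=1$ and write
$$\langle\psi_x,h\rangle=\sum_j\frac{\mu_j}{\mu_j+\lambda}(\Pi_jh)(x).$$
By the Cauchy–Schwarz inequality and (14), the terms with $j\ge2p+2$ sum to $O(\lambda^{-1}d^{-p-1})=O(1)$, uniformly in $x$. The other terms form a polynomial $P$ of degree at most $2p+1$ with $\|P\|\le1$. Lemma 13 and Markov's inequality with $q=21\ln(2n)$ give
$$\mathbb P\big(|P(x)|>e\,q^{p+1/2}\big)\le e^{-q}=(2n)^{-21}.$$
So Assumption 3 holds with $t^2\lesssim\ln^{2p+1}d$.

Now $\mathcal N_2(\lambda)\ge\mathcal N_2(\lambda_*)/\omega\gtrsim d^\theta/\omega$, whereas $t^2m\ln^2(em)\lesssim d^\theta/(\omega\ln d)$. Theorem 6 therefore applies for large $d$, and (16) gives the claim. ∎

## D Auxiliary results

The first lemma is a special case of the deterministic sampling theorem in Section 4 of Cohen et al. (2016).

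**Lemma 11.** Let $b\ge1$, and let $A$ be a matrix with $\|A\|\le1$ and $\|A\|_F^2\le b$. One can compute in polynomial time a nonnegative diagonal matrix $D$, with at most $C_2b$ nonzero entries, such that $\|A^\top DA-A^\top A\|\le1/4$.

**Lemma 12.** Let $W_1,\dots,W_N$ be i.i.d. positive semi-definite operators on a separable Hilbert space. Suppose that $\operatorname{tr}W_1\le b$ almost surely, where $b\ge1$, and that $\|\mathbb EW_1\|\le1$. If $\delta\in(0,1)$ and $N\ge C_2b\ln(2b/\delta)$, then with probability at least $1-\delta$,
$$\Big\|\frac1N\sum_iW_i-\mathbb EW_1\Big\|\le\frac14.$$

*Proof.* We use the operator Bernstein inequality (Lin and Cevher, 2020, Lemma 26; see also Zhang et al., 2024, Appendix D). It concerns i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le b$ and $\mathbb EZ_i^2\preceq V$, where $V$ is trace class. With probability at least $1-\delta$,
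$$\Big\|\frac1N\sum_iZ_i\Big\|\le\frac{2b\beta}{3N}+\sqrt{\frac{2\|V\|\beta}N},\qquad\beta=\ln\frac{4\operatorname{tr}V}{\delta\|V\|}.$$
Take $Z_i=W_i-\mathbb EW_i$ and $V=b(\mathbb EW_1+v\otimes v)$ for any unit vector $v$. Then $b\le\|V\|\le2b$ and $\operatorname{tr}V\le2b^2$. Hence $\beta\le\ln(8b/\delta)$, and the claim follows. ∎

**Lemma 13 (Beckner, 1992).** Let $\mu$ be uniform on $\mathbb S^d$, and let $P$ be a polynomial of degree at most $j$. Then $\|P\|_{L_q(\mu)}\le(q-1)^{j/2}\|P\|_{L_2(\mu)}$ for all $q\ge2$.
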